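# Error Bounds with Sharp Exponents for Two Classes of Monotone Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian and Ren showed that the natural residual $r(x)$ is equivalent to the distance to the solution of a strongly monotone, Lipschitz continuous complementarity problem. We extend their theorem to solvable problems whose map $F$ is monotone of "type $m$" on $\mathbb R^n$. Type 1 contains their maps, and type $m$ contains all monotone polynomial maps of degree at most $m$. For these problems $r(x)^{1/m}+r(x)^m+(x\cdot F(0))_+$ is a global error bound, and neither exponent can be improved for the class. We give a necessary and sufficient condition for the last term to be dispensable. For each solvable problem with $F$ monotone and real analytic on $\mathbb R^n$, we find the exact local exponent of $r(x)$. It is always the reciprocal of an odd integer. The Mangasarian–Shiau bound is also extended to both classes.

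## 1 Introduction

Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x\cdot F(x)=0. \tag{1}$$

Our goal is to estimate the distance from an arbitrary point to the solution set $\bar X$ by the residuals

$$r(x):=\|x-(x-F(x))_+\|=\|\min\{x,F(x)\}\|,\qquad s(x):=\|(-x,-F(x),x\cdot F(x))_+\|. \tag{2}$$

Mangasarian and Ren [9, Theorems 2.1 and 2.2] proved that $r(x)$ lies between two positive multiples of $\operatorname{dist}(x,\bar X)$ when $F$ is strongly monotone and Lipschitz continuous on $\mathbb R^n$. They asked whether the monotone NCP has even local error bounds, and what the minimal conditions for an error bound are.

Several partial answers are known.

- The upper bound holds for strongly monotone Lipschitz variational inequalities and for Lipschitz uniform P-functions [12, 2]. In both cases the solution is unique. Chen [1] gives bounds for $R_0$-type and some monotone NCPs.
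- For the linear complementarity problem (LCP), $r$ is always a local error bound [14, 6], and the cases in which it is a global one are characterized in [7, 4]. For the monotone LCP, $s+s^{1/2}$ and $r+s$ are global error bounds [11, 10].
- A local linear bound holds for maps $B^T\Phi(Bx)+q$ with $\Phi$ strongly monotone and Lipschitz continuous [8, 16].
- For analytic $F$ there are Hölder bounds on compact sets, with an unspecified exponent [5]. For general polynomial $F$ there are explicit exponents, but they decay exponentially with $n$ [13].
- A dimension-free exponent is known for the function values of a single convex polynomial [17, 18].

In Section 2 we introduce monotone maps of type $m$. For every solvable NCP with such a map we prove

$$\operatorname{dist}(x,\bar X)\le\tau\big(r(x)^{1/m}+r(x)^m+(x\cdot F(0))_+\big)\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

We also determine exactly when the last term can be dropped. The solution set may be unbounded, $F$ need not be strictly monotone, and for $m>1$ no Lipschitz continuity is assumed. The equivalence proved in [9] is a special case of $m=1$. In Section 3 we compute the exact local exponent for monotone analytic maps, and in Section 4 we treat $s(x)$. To our knowledge, the global bound (3), the criterion for dropping its last term when $F$ is nonlinear, and the exact exponent are new. Our constants depend on the problem and are not explicit, and our results do not cover nonmonotone maps.

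We close this section with notation. The norm is Euclidean, $x\cdot y$ is the scalar product, and $x_+$ and $\min$ are taken componentwise. As in [9], monotonicity refers to the whole space. Thus $F$ is monotone if

$$\varphi_z(v):=v\cdot(F(z+v)-F(z))\ge0\qquad\text{for all }z,v\in\mathbb R^n,$$

and strongly monotone if $\varphi_z(v)\ge c\|v\|^2$ for some $c>0$. Analytic means real analytic on $\mathbb R^n$. The letter $C$ denotes positive constants that may change from line to line and do not depend on the variable points.

Two standard facts will be used.

- **Hoffman's lemma** [3]. For each matrix $B$ there is a $\kappa$ such that $\operatorname{dist}(d,\{y: By\le b\})\le\kappa\|(Bd-b)_+\|$ for all $d$ and all $b$ for which the set is nonempty.
- **The coefficient bound.** The coefficients of a univariate polynomial $h$ of degree at most $p$ are bounded in modulus by $C_p\max_{[0,1]}|h|$. This is equivalence of norms in finite dimensions.

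## 2 The Error Bound $r(x)^{1/m}+r(x)^m$

We first define the class of maps. The condition compares $\varphi_z$ only with itself along each line, so $\varphi_z$ may vanish in some directions.

**Definition 2.1** Let $m\ge1$ be real. A continuous monotone map $F$ is of **type $m$** if for each $z$ there is a $K$ such that

$$\varphi_z(tv)\le K\,(t^2+|t|^{m+1})\,\varphi_z(v)\qquad\text{for all }t\in\mathbb R,\ v\in\mathbb R^n. \tag{4}$$

When $m=1$ we also require $F$ to be Lipschitz continuous.

**Proposition 2.1**

1. *A strongly monotone, Lipschitz continuous map is of type 1.*
2. *A monotone polynomial map of degree at most $m$ is of type $m$.*
3. *Sums of maps of type $m$ are of type $m$. If $\Phi$ is of type $m$, so is $B^T\Phi(Bx+b)$ for any matrix $B$ and vector $b$ of suitable size.*

**Proof.** In case 1, with Lipschitz constant $L$, we have $\varphi_z(tv)\le Lt^2\|v\|^2\le (L/c)t^2\varphi_z(v)$.

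In case 2, the polynomial $h(t)=v\cdot(F(z+tv)-F(z))$ is nondecreasing and $h(0)=0$. Hence $0\le h\le\varphi_z(v)$ on $[0,1]$, and its coefficients are at most $C\varphi_z(v)$ in modulus. Since $\varphi_z(tv)=th(t)$, (4) follows.

For case 3, the function $\varphi_z$ is additive in $F$. For the composite map it equals the function $\varphi_{Bz+b}(Bv)$ of $\Phi$. Both operations preserve Lipschitz continuity. **Q.E.D.**

For example, $Mx+q+B^T\Phi(Bx)$ is of type 1 if $M$ is positive semidefinite, not necessarily symmetric, and $\Phi$ is strongly monotone and Lipschitz continuous.

The next lemma splits off the directions in which $F$ is not strictly monotone. Related decompositions of convex polynomials appear in [17, 15].

**Lemma 2.1** *Let $F$ be of type $m$, or monotone and analytic. Then $N:=\{v:\varphi_z(v)=0\}$ is a subspace that does not depend on $z$. Let $P$ be the orthogonal projection onto $N^\perp$. For each $z$ there is a skew-symmetric matrix $S$ such that the monotone map $G(d):=F(z+d)-F(z)-Sd$ satisfies*

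$$G(d)=G(Pd)=PG(d)\qquad\text{for all }d.$$

**Proof.** Fix $z$, write $\varphi=\varphi_z$ and $g(d)=F(z+d)-F(z)$, and let $v\in N$. Then $\varphi(tv)=0$ for all real $t$. For type $m$ this follows from (4). In the analytic case, the nondecreasing function $v\cdot g(tv)$ vanishes on $[0,1]$ and hence everywhere.

Monotonicity of $g$ at the points $tv$ and $d$ now gives

$$g(tv)\cdot d+t\,g(d)\cdot v\le\varphi(d)\qquad\text{for all }t,d. \tag{5}$$

Taking for $d$ the coordinate vectors and their negatives, we see that $g(tv)/t$ is bounded for $|t|\ge1$. Let $a$ and $b$ be limit points of it as $t\to+\infty$ and $t\to-\infty$. By (5),

$$a\cdot d\le-g(d)\cdot v\le b\cdot d\qquad\text{for all }d.$$

Hence $a=b$ and $g(d)\cdot v=-a\cdot d$. With $t=1$, (5) becomes $(g(v)-a)\cdot d\le\varphi(d)$. Since $\varphi(d)=o(\|d\|)$ as $d\to0$, we get $a=g(v)$. Therefore

$$g(d)\cdot v=-g(v)\cdot d\qquad\text{for all }d\in\mathbb R^n,\ v\in N. \tag{6}$$

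For $v,v'\in N$, (6) yields $\varphi(v+v')=-(g(v)+g(v'))\cdot(v+v')=0$. So $N$ is a subspace, and by (6) $g$ is linear on $N$.

Define the linear map $Td:=g(d-Pd)$, and put $S:=T-T^TP$. Then $Sv=g(v)$ on $N$. Also $d\cdot Sd=\varphi(d-Pd)=0$, so $S$ is skew-symmetric and $G=g-S$ is monotone.

By (6), $v\cdot G(d)=0$ for $v\in N$, that is, $G=PG$. Monotonicity of $G$ then gives $e\cdot(G(d+v+\varepsilon e)-G(d))\ge0$ for all $e$, all $v\in N$ and all $\varepsilon>0$. Letting $\varepsilon\to0$, we obtain $G(d+v)=G(d)$.

Finally, $F(x+v)=F(x)+Sv$ for every $x$ and every $v\in N$. Thus the zero set of $\varphi_z$ is contained in that of $\varphi_x$, and by symmetry the two coincide. **Q.E.D.**

From now on we assume $\bar X\ne\emptyset$, fix $\bar x\in\bar X$, and apply Lemma 2.1 with $z=\bar x$. We put $\bar w=F(\bar x)$ and $\varphi=\varphi_{\bar x}$. For a point $x$ we write

$$d=x-\bar x,\qquad u=Pd,\qquad \beta=\|u\|+\|G(u)\|,\qquad D=\operatorname{dist}(x,\bar X),\qquad r=r(x).$$

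Then

$$F(x)=\bar w+Sd+G(u),\qquad \varphi(d)=\varphi(u)=u\cdot G(u), \tag{7}$$

and $\varphi>0$ on $N^\perp\setminus\{0\}$. With the linear function $\ell(d):=\bar w\cdot d+\bar x\cdot Sd$ we have

$$x\cdot F(x)=\varphi(u)+\bar w\cdot x+\bar x\cdot F(x)=\varphi(u)+\ell(d)+\bar x\cdot G(u). \tag{8}$$

Monotonicity of $G$ can be written as

$$G(u)\cdot e+G(e)\cdot u\le\varphi(u)+\varphi(e). \tag{9}$$

Add to (9) twice the same inequality with $-u/2$ in place of $u$. The term $G(e)\cdot u$ cancels, and we obtain

$$H(u)\cdot e\le\varphi(u)+2\varphi(-u/2)+3\varphi(e),\qquad\text{where }H(u):=G(u)+2G(-u/2). \tag{10}$$

The following lemma reduces the error bounds to a comparison of $\beta$ with $\varphi(u)$. Its description of $\bar X$ extends the one used for the monotone LCP in [11]. The use of Hoffman's lemma on each complementarity pattern comes from [14, 6, 8].

**Lemma 2.2** *Let $F$ be of type $m$, or monotone and analytic. Then*

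$$\bar X=\{\bar x+d:\ Pd=0,\ \ \bar x+d\ge0,\ \ \bar w+Sd\ge0,\ \ \ell(d)\le0\}. \tag{11}$$

*Moreover, there is a $\delta\in(0,1]$ such that the following hold for all $x$.*

(a) *$D\le C(\beta+\min\{r(x),s(x)\}+\ell(d)_+)$.*

(b) *If $\|u\|\ge1$, then $\beta\le C\varphi(u)$.*

(c) *$\varphi(u)\le Cr(1+\beta+r)$.*

(d) *If $r\le\delta$, then $\|u\|\le1$, $D\le C(\beta+r)$ and $\varphi(u)\le Cr(\beta+r)$.*

**Proof.** If $x\in\bar X$, the three terms of the middle expression in (8) are nonnegative and sum to zero. Hence $u=0$ and $\ell(d)=0$. Conversely, a point in the right side of (11) has $x\ge0$, $F(x)\ge0$ and $x\cdot F(x)=\ell(d)\le0$. This proves (11).

(a) Both $\|(-x)_+\|$ and $\|(-F(x))_+\|$ are at most $\min\{r(x),s(x)\}$. Apply Hoffman's lemma to (11) and use (7).

(b) By monotonicity and compactness, $\varphi(u)\ge\|u\|\,\varphi(u/\|u\|)\ge\|u\|/C$. Maximizing over unit vectors $e$ in (9) gives $\|G(u)\|\le\varphi(u)+C\|u\|$.

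(c) Let $\rho=\min\{x,F(x)\}$ and $x^*\in\bar X$. The vectors $x-\rho$ and $F(x)-\rho$ are nonnegative and orthogonal. Hence, as in [9],

$$(x-\rho-x^*)\cdot(F(x)-\rho-F(x^*))\le0.$$

By (7) and (11), $F(x)-F(x^*)=S(x-x^*)+G(u)$ and $P(x-x^*)=u$. Expanding the product gives

$$\varphi(u)\le Cr\,(\|x-x^*\|+\beta)\qquad\text{for all }x^*\in\bar X. \tag{12}$$

Let $I=\{i:x_i\le F_i(x)\}$, and consider the following linear system in $d'$:

$$\begin{aligned}&Pd'=u,\\ &\bar x+d'\ge\rho&&\text{with equality for }i\in I,\\ &\bar w+Sd'\ge\rho-G(u)&&\text{with equality for }i\notin I.\end{aligned} \tag{13}$$

It is solved by $d$. There are finitely many sets $I$, so Hoffman's lemma, applied at the origin, gives a solution with $\|d'\|\le C(1+\beta+r)$. The point $\bar x+d'$ has the same $u$ and the same $\rho$ as $x$. Applying (12) to that point, with $x^*=\bar x$, proves (c).

(d) If $\|u\|\ge1$ and $r\le1$, then (b) and (c) give $\beta\le Cr\beta$, which is impossible for small $r$. So for small $r$ we have $\|u\|<1$, and $\varphi(u)\le Cr$ by (c). Since $\varphi$ is continuous and positive on $N^\perp\setminus\{0\}$, it follows that $\beta\to0$ as $r\to0$, uniformly in $x$.

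Let $\Sigma_I$ be the system (13) with $u$, $\rho$ and $G(u)$ replaced by zero. Every solution $d'$ of $\Sigma_I$ has $\bar x+d'\in\bar X$, and $d$ violates $\Sigma_I$ by at most $C(\beta+r)$. By Farkas' lemma, the violation of an inconsistent linear system is bounded away from zero. As there are finitely many systems $\Sigma_I$, the one that belongs to $x$ is consistent once $r$ is small enough. Hoffman's lemma then gives $D\le C(\beta+r)$. The last assertion is (12) with $x^*$ the solution nearest to $x$. **Q.E.D.**

Condition (4) controls only the component of $G(u)$ along $u$. The next lemma, which is in the spirit of Korn's inequality, recovers the whole vector.

**Lemma 2.3** *Let $F$ be of type $m$. Then*

$$\beta\le C\varphi(u)^{1/(m+1)}\quad\text{if }\|u\|\le1,\qquad\qquad \beta\le C\varphi(u)^{m/(m+1)}\quad\text{if }\|u\|\ge1.$$

**Proof.** We may assume $u\ne0$. By compactness and (4),

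$$1/C\le\varphi(u/\|u\|)\le K(\|u\|^{-2}+\|u\|^{-m-1})\varphi(u).$$

Hence $\|u\|^{m+1}\le C\varphi(u)$ if $\|u\|\le1$, and $\|u\|^{(m+1)/m}\le\|u\|^2\le C\varphi(u)$ if $\|u\|\ge1$. It remains to bound $\|G(u)\|$. For $m=1$, Lipschitz continuity gives $\|G(u)\|\le C\|u\|$ and we are done.

Let $m>1$, and put $\theta=(m-1)/(m+1)>0$. By (4), $\varphi(-u/2)\le C\varphi(u)$, and $\varphi(e)\le C(\|e\|^2+\|e\|^{m+1})$ for all $e$. Maximizing over $\|e\|=\lambda$ in (10) gives

$$\|H(u)\|\le C(\varphi(u)/\lambda+\lambda+\lambda^m)\qquad\text{for all }\lambda>0.$$

On $N^\perp$, the function $\varphi$ is bounded above for $\|u\|\le2$ and bounded away from zero for $\|u\|\ge1$. The choices $\lambda=\varphi(u)^{1/2}$ and $\lambda=\varphi(u)^{1/(m+1)}$ therefore yield

$$\|H(u)\|\le C\varphi(u)^{1/2}\ \ \text{if }\|u\|\le2,\qquad \|H(u)\|\le C\varphi(u)^{m/(m+1)}\ \ \text{if }\|u\|\ge1. \tag{14}$$

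*Case 1.* Let $\|u\|\ge1$. Put $u_j=(-1/2)^ju$, and let $J\ge0$ be the first index with $\|u_J\|\le1$. Since $G(u_j)=H(u_j)-2G(u_{j+1})$,

$$\|G(u)\|\le\sum_{j=0}^{J-1}2^j\|H(u_j)\|+2^J\|G(u_J)\|.$$

Here $2^J\le2\|u\|$, and $\varphi(u_j)\le2K4^{-j}\varphi(u)$ by (4). So (14) gives

$$\|G(u)\|\le C\varphi(u)^{m/(m+1)}\sum_{j\ge0}2^{-j\theta}+C\|u\|\le C\varphi(u)^{m/(m+1)}.$$

*Case 2.* Let $\|u\|\le1$. Put $u_j=(-2)^ju$, and let $J\ge0$ be the first index with $\|u_J\|\ge1$. Then $\|u_J\|\le2$ and $2^{-J}\le\|u\|$. Since $2G(u_{j-1})=H(u_j)-G(u_j)$,

$$\|G(u)\|\le\sum_{j=1}^{J}2^{-j}\|H(u_j)\|+C\|u\|.$$

For $j\le J$ we have both $\varphi(u_j)\le2K2^{j(m+1)}\varphi(u)$ and $\varphi(u_j)\le C\|u_j\|^2$. Hence, by (14),

$$\|H(u_j)\|\le C\varphi(u_j)^{1/(m+1)}\varphi(u_j)^{\theta/2}\le C\,2^j\varphi(u)^{1/(m+1)}\|u_j\|^\theta.$$

The geometric sum $\sum_{j\le J}\|u_j\|^\theta$ is bounded independently of $u$. Thus $\|G(u)\|\le C\varphi(u)^{1/(m+1)}$. **Q.E.D.**

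Our main theorem involves the following condition, which can be stated without knowing any solution of (1).

> **(R)** Every $v$ with $v\ge0$, $F(v)-F(0)\ge0$ and $v\cdot(F(v)-F(0))=0$ satisfies $v\cdot F(0)=0$.

It holds when $F$ is strictly monotone, since then $v=0$. For affine $F$ it is a condition on the homogeneous LCP, of the kind studied in [7, 4].

**Theorem 2.1** *Let $F$ be of type $m$, and let the NCP (1) have a solution.*

1. *There are $\tau,\delta>0$ such that $\operatorname{dist}(x,\bar X)\le\tau r(x)^{1/m}$ for all $x\in\mathbb R^n$ with $r(x)\le\delta$.*
2. *The global error bound (3) holds for some $\tau>0$.*
3. *If (R) holds, there is a $\tau>0$ such that*
$$\operatorname{dist}(x,\bar X)\le\tau\big(r(x)^{1/m}+r(x)^m\big)\qquad\text{for all }x\in\mathbb R^n.$$
*If (R) fails, there is a ray on which $r$ is bounded and $\operatorname{dist}(x,\bar X)$ is unbounded.*

**Proof.** 1. Let $r\le\delta$, with $\delta$ from Lemma 2.2. Lemmas 2.2(d) and 2.3 give

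$$\beta^{m+1}\le Cr(\beta+r). \tag{15}$$

Hence $\beta\le r$ or $\beta^m\le Cr$. In either case $D\le C(\beta+r)\le Cr^{1/m}$.

2. By part 1 we may assume $r\ge\delta$. We claim that

$$1+\beta+r\le Cr^m\qquad\text{whenever }r\ge\delta. \tag{16}$$

This is clear if $\|u\|\le1$ or $\beta\le r$. Otherwise $\beta\ge\max\{1,r\}$, and Lemmas 2.3 and 2.2(c) give $\beta^{1+1/m}\le C\varphi(u)\le Cr\beta$. This proves (16).

Since $F(0)=\bar w-S\bar x+G(-\bar x)$ and $G=PG$, we have

$$\ell(d)=d\cdot F(0)-u\cdot G(-\bar x). \tag{17}$$

Thus $\ell(d)\le x\cdot F(0)+C(1+\beta)$. Now (3) follows from Lemma 2.2(a) and (16).

3. By Lemma 2.1, $\varphi_0(v)=0$ exactly when $v\in N$, and in that case $F(v)-F(0)=Sv$. So the vectors tested in (R) form the polyhedral cone

$$V=\{v:\ Pv=0,\ v\ge0,\ Sv\ge0\}.$$

By (17), $v\cdot F(0)=\ell(v)\ge0$ on $V$.

Suppose that (R) holds. Then $\bar x+V\subseteq\bar X$ by (11). We have $Pd=u$, $d\ge\rho-\bar x$ and $Sd\ge\rho-\bar w-G(u)$, where $\rho=\min\{x,F(x)\}$. So Hoffman's lemma gives

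$$D\le\operatorname{dist}(d,V)\le C(1+\beta+r).$$

The desired bound follows from (16) for $r\ge\delta$, and from part 1 for $r\le\delta$.

Suppose that (R) fails, and take $v\in V$ with $\ell(v)>0$. On the ray $x=\bar x+tv$, $t\ge0$, we have $F(x)=\bar w+tSv$. Since $v\cdot Sv=0$, each index $i$ has $v_i=0$ or $(Sv)_i=0$. Hence $0\le\min\{x,F(x)\}\le\bar x+\bar w$, and $r$ is bounded on the ray. On the other hand, (11) gives $t\ell(v)\le CD$, so $D\to\infty$. **Q.E.D.**

Following [9], we call a residual *distance-equivalent* if it lies between two positive multiples of $\operatorname{dist}(x,\bar X)$ on all of $\mathbb R^n$.

**Corollary 2.1** *Let $F$ be of type 1, and let the NCP (1) have a solution. Then $r(x)+(x\cdot F(0))_+$ is distance-equivalent. The residual $r(x)$ itself is distance-equivalent if and only if (R) holds.*

**Proof.** The upper bounds and the necessity of (R) are in Theorem 2.1. On $\bar X$, monotonicity gives $x\cdot F(0)\le x\cdot F(x)=0$. So both functions vanish on $\bar X$. They are Lipschitz continuous, which gives the lower bounds. **Q.E.D.**

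A strongly monotone, Lipschitz continuous map is of type 1 and satisfies (R). Corollary 2.1 therefore contains the equivalence in [9]. If strong monotonicity is kept and Lipschitz continuity is replaced by a degree bound, both exponents improve.

**Corollary 2.2** *Let $F$ be a strongly monotone polynomial map of degree $m$, and let $\bar x$ be the solution of (1). Then there is a $\tau>0$ such that $\|x-\bar x\|\le\tau\big(r(x)+r(x)^{(m+1)/2}\big)$ for all $x$.*

**Proof.** Here $u=x-\bar x$ and $c\|u\|^2\le\varphi(u)$. For $r\le\delta$ we have $\|u\|\le1$ and hence $\beta\le C\|u\|$. Lemma 2.2(d) then gives $\|u\|\le Cr$. For $r\ge\delta$, Lemma 2.2(c) and (16) give $\varphi(u)\le Cr^{m+1}$. **Q.E.D.**

The following examples show that the exponents are sharp and that two of the hypotheses cannot be dropped.

**Example 2.1** *Both exponents in Theorem 2.1 are sharp for every $m\ge1$.* Let

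$$F(x)=(|x_1|^{m-1}x_1-x_2,\ x_1),$$

which is a polynomial map when $m$ is an odd integer. We have $\varphi_z(v)=mv_1^2\int_0^1|z_1+tv_1|^{m-1}dt$. By homogeneity and compactness, this lies between two positive multiples of $v_1^2(|z_1|+|v_1|)^{m-1}$. So $F$ is of type $m$. Also $F(0)=0$ and $x\cdot F(x)=|x_1|^{m+1}$, so (R) holds and $\bar X=\{0\}$.

At $x=(t,0)$ with $0<t\le1$ we have $r=t^m$ and $D=t$. At $x=(t,t^m)$ with $t\ge1$ we have $r=t$ and $D\ge t^m$.

**Example 2.2** *The exponent $(m+1)/2$ in Corollary 2.2 is sharp for every odd $m=2j-1$.* Let $F(x)=(x_1-x_2^j,\ x_2+jx_2^m)$. Then

$$v\cdot F'(x)v=v_1^2-jx_2^{j-1}v_1v_2+(1+jmx_2^{2j-2})v_2^2\ge\tfrac12\|v\|^2,$$

and $\bar x=0$. At $x=(t^j,t)$ with $t>0$ we have $r=t$ and $D\ge t^j$.

**Example 2.3** *Lipschitz continuity cannot be omitted for $m=1$.* Let $F(x)=x+(\ln\|x\|)(-x_2,x_1)$, with $F(0)=0$. For $x\ne0$, the symmetric part of $F'(x)$ has eigenvalues $1/2$ and $3/2$. Hence $\frac12\|v\|^2\le\varphi_z(v)\le\frac32\|v\|^2$. So (4) holds with $m=1$, (R) holds, and $\bar X=\{0\}$.

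For $\lambda>0$, take $x>0$ with $\ln\|x\|=\lambda$ and $x_1=\lambda x_2$. Then $r=x_2$, and $D/r=(1+\lambda^2)^{1/2}$ is unbounded.

**Example 2.4** *Monotonicity on the nonnegative orthant alone is not enough.* We use a standard chain of convex constraints. For an integer $m\ge2$ and $y,\lambda\in\mathbb R^j$, let $f_1(y)=y_1^m$ and $f_i(y)=y_i^m-y_{i-1}$ for $i\ge2$. The map $F(y,\lambda)=(f'(y)^T\lambda,\,-f(y))$ has degree $m$. It is monotone on the orthant, because $\lambda\cdot f(y)$ is convex-concave there.

The origin is a solution, and every solution has $y=0$. At $y_i=t^{m^{j-i}}$, $\lambda=0$, with $t>0$, we have $r=t^{m^j}$ and $D\ge t$. Thus no local exponent larger than $m^{-n/2}$ is valid.

## 3 The Error Bound $r(x)^{1/k}$

Monotonicity and smoothness alone give no Hölder bound, as the scalar map $F(x)=\operatorname{sign}(x)\exp(-1/x^2)$ shows. For monotone analytic maps a bound always holds on a whole level set of $r$, and its best exponent can be computed.

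Throughout this section $F$ is monotone and analytic, and $\bar x\in\bar X$. Let $M=F'(\bar x)$, and let $Y$ be the solution set of the linearized problem

$$x\ge0,\qquad \bar w+M(x-\bar x)\ge0,\qquad x\cdot(\bar w+M(x-\bar x))=0. \tag{18}$$

**Definition 3.1** For $\bar x+d\in Y\setminus\bar X$, consider the order of the zero at $t=0$ of the function $t\mapsto d\cdot(F(\bar x+td)-F(\bar x))$. The **index** $k$ of the NCP is the supremum of these orders. If $Y\setminus\bar X$ is empty, we put $k=1$.

In Lemma 2.1 we have $G'(0)=PG'(0)P$. We may therefore move the skew-symmetric part of $G'(0)$ into $S$. After this change,

$$S=\tfrac12(M-M^T),\qquad A:=G'(0)=\tfrac12(M+M^T)=PAP,$$

and $A$ is positive semidefinite. Formula (11), applied to the affine map in (18), gives

$$Y=\{\bar x+d:\ Ad=0,\ \ \bar x+d\ge0,\ \ \bar w+Sd\ge0,\ \ \ell(d)\le0\}. \tag{19}$$

In particular $\bar X=\{x\in Y:u=0\}$.

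**Lemma 3.1** *The index $k$ is a finite odd integer, and $k=1$ if and only if $Y=\bar X$. There is a constant $C_0$ such that for all $x$ with $\|u\|\le1$ and all $e\in N^\perp$ with $\|e\|\le1$,*

$$|e\cdot G(u)|+|e\cdot Au|\le C_0(\varphi(u)+\varphi(e)), \tag{20}$$

$$\|G(u)\|+\|Au\|\le C\varphi(u)^{1/2}, \tag{21}$$

$$\beta^{k+1}\le C\big(\varphi(u)+\operatorname{dist}(x,Y)^2\big). \tag{22}$$

**Proof.** Let $G_j$ be the homogeneous term of degree $j$ in the Taylor expansion of $G$ at $0$, so that $G_1=A$.

*Step 1: the index.* For $0\ne e\in N^\perp$, the analytic function $t\mapsto e\cdot G(te)$ is nondecreasing, vanishes at $0$ and is positive at $1$. Its order at $0$,

$$\nu(e)=\min\{j: e\cdot G_j(e)\ne0\},$$

is therefore finite and odd. It equals 1 exactly when $Ae\ne0$. The sets $\{\nu\le j\}$ form an increasing open cover of the unit sphere of $N^\perp$, so $\nu$ is bounded by some integer $p\ge1$.

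Let $\Gamma$ be the cone generated by the polyhedron $P(Y-\bar x)$. This polyhedron contains $0$, so $\Gamma$ is polyhedral and hence closed. We have $\Gamma=\{0\}$ exactly when $Y=\bar X$. Otherwise, by (7), $k$ is the maximum of $\nu$ on $\Gamma\setminus\{0\}$. In that case $k\ge3$, because $A$ vanishes on $\Gamma$.

*Step 2: growth of $\varphi$.* Let $\Gamma'\subseteq N^\perp$ be a closed cone whose nonzero elements satisfy $\nu\le q$. Let $u\in\Gamma'$ with $\|u\|\le1$. For $0\le t\le1$ we have $0\le u\cdot G(tu)\le\varphi(u)$. By Taylor's theorem, $u\cdot G(tu)$ differs from $\sum_{j\le q}t^j\,u\cdot G_j(u)$ by at most $C\|u\|^{q+2}$. The coefficient bound gives

$$\sum_{j\le q}|u\cdot G_j(u)|\le C(\varphi(u)+\|u\|^{q+2}). \tag{23}$$

By compactness and homogeneity, the left side is at least $\|u\|^{q+1}/C$. Hence $\|u\|^{q+1}\le C\varphi(u)$ for small $u\in\Gamma'$, and by compactness for all $u\in\Gamma'$ with $\|u\|\le1$. Thus, in the unit ball,

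$$\|u\|^{p+1}\le C\varphi(u)\ \text{ on }N^\perp,\qquad\qquad \|u\|^{k+1}\le C\varphi(u)\ \text{ on }\Gamma. \tag{24}$$

*Step 3: proof of (20) and (21).* Let $u$ and $e$ lie in the unit ball of $N^\perp$. By (23) and (24), $|u\cdot G_j(u)|\le C\varphi(u)$ for $j\le p$. Taylor's theorem and (24) then give $\varphi(tu)\le C\varphi(u)$ for $|t|\le1$. The same estimates hold for $e$.

Applying (10) to $tu$ and $\pm e$, we get $|e\cdot H(tu)|\le C(\varphi(u)+\varphi(e))$ for $0\le t\le1$. Moreover,

$$\Big|e\cdot H(tu)-\sum_{j\le p}\big(1+2(-\tfrac12)^j\big)\,t^j\,e\cdot G_j(u)\Big|\le C\|u\|^{p+1}\le C\varphi(u).$$

The factor $1+2(-\frac12)^j$ is at least $3/4$ for $j\ge2$. The coefficient bound therefore gives

$$|e\cdot G_j(u)|\le C(\varphi(u)+\varphi(e))\qquad\text{for }2\le j\le p.$$

This also holds for $j=1$, since $2|e\cdot Au|\le u\cdot Au+e\cdot Ae$. Summing over $j$, and bounding the Taylor remainder by (24), proves (20).

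Now maximize each term on the left of (20) over $e\in N^\perp$ of length $\min\{1,\varphi(u)^{1/2}\}$. The vectors $G(u)$ and $Au$ lie in $N^\perp$, $\varphi(u)$ is bounded, and $\varphi(e)\le C\|e\|^2$. This gives (21).

*Step 4: proof of (22).* Let $\eta=\operatorname{dist}(x,Y)$. Since $\beta$ is bounded, we may assume $\eta\le1$. Let $x'$ be the point of $Y$ nearest to $x$, and put $a=\frac12P(x'-\bar x)$ and $h=u-2a$. Then $a\in\Gamma$, $\|h\|\le\eta$ and $\|a\|\le1$.

By monotonicity, $G(a)\cdot(u-a)\le G(u)\cdot(u-a)$. Since $u-a=a+h=\frac12(u+h)$, this and (21) give

$$\varphi(a)\le\tfrac12\varphi(u)+C\eta\big(\varphi(u)^{1/2}+\varphi(a)^{1/2}\big).$$

Hence $\varphi(a)\le C(\varphi(u)+\eta^2)$. By (21) and (24),

$$\beta\le2\|a\|+\eta+C\varphi(u)^{1/2}\le C(\varphi(u)+\eta^2)^{1/(k+1)},$$

where we used that $k\ge1$ and that $\varphi(u)+\eta^2$ is bounded. **Q.E.D.**

**Theorem 3.1** *Let $F$ be monotone and analytic on $\mathbb R^n$, let the NCP (1) have a solution, and let $k$ be its index. Then there are $\tau,\delta>0$ such that*

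$$\operatorname{dist}(x,\bar X)\le\tau\, r(x)^{1/k}\qquad\text{for all }x\in\mathbb R^n\text{ with }r(x)\le\delta.$$

*The exponent is exact: there is a bounded sequence of points outside $\bar X$ along which $r(x)\to0$ and $\operatorname{dist}(x,\bar X)\ge r(x)^{1/k}/C$. In particular, $k$ does not depend on the choice of $\bar x$.*

**Proof.** For small $r$, Lemma 2.2(d) gives $\|u\|\le1$ and $\varphi(u)\le Cr(\beta+r)\le Cr$. By (21), the natural residual of (18) at $x$ is at most

$$r+\|G(u)-Au\|\le r+C\varphi(u)^{1/2},$$

which tends to zero with $r$. Part 1 of Theorem 2.1, applied to the affine map in (18), gives $\operatorname{dist}(x,Y)\le C(r+\varphi(u)^{1/2})$ for small $r$. By (22), we then have $\beta^{k+1}\le Cr(\beta+r)$. This is (15) with $k$ in place of $m$, and $D\le Cr^{1/k}$ follows as before.

We turn to exactness.

*Case 1.* Let $k=1$. Take points outside $\bar X$ that converge to a boundary point of $\bar X$. Since $r$ is locally Lipschitz continuous, $r\le CD$ along this sequence.

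*Case 2.* Let $k\ge3$. Choose $\bar x+v\in Y$ such that $e=Pv\ne0$ and $\nu(e)=k$. There is a $C_1>0$ such that $\varphi(C_0te)\le C_1t^{k+1}$ for small $t>0$. For such $t$ put

$$x'=\bar x+tv,\qquad w'=\bar w+tSv,\qquad \mu=4C_1t^{k-1}/\|e\|^2.$$

By (19), $x'\in Y$ and $Av=0$. So $x'$ and $w'$ are nonnegative and orthogonal.

Let $x$ solve the NCP for the continuous, strongly monotone map $F(x)+\mu(x-x')$. Such a problem always has a solution [2, Theorem 2.3.3]. Then $r(x)\le\mu\|x-x'\|$, and

$$(x-x')\cdot\big(F(x)+\mu(x-x')-w'\big)\le0.$$

Since $F(x)-w'=S(x-x')+G(u)$ and $P(x-x')=u-te$, this reads

$$\mu\|x-x'\|^2+\varphi(u)\le t\,e\cdot G(u). \tag{25}$$

In particular $\varphi(u)\le t\|e\|\beta$. By Lemma 2.2(b), this forces $\|u\|<1$ for small $t$.

Now (20), applied to the vector $C_0te$, gives $t\,e\cdot G(u)\le\varphi(u)+\varphi(C_0te)$. Together with (25), this yields $\mu\|x-x'\|^2\le C_1t^{k+1}$, that is, $\|x-x'\|\le t\|e\|/2$. Consequently

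$$D\ge\|u\|\ge t\|e\|/2,\qquad r(x)\le2C_1t^k/\|e\|,$$

and $x\to\bar x$ as $t\to0$. **Q.E.D.**

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the following are equivalent.*

1. *$\operatorname{dist}(x,\bar X)\le Cr(x)$ whenever $r(x)$ is sufficiently small.*
2. *For some $\alpha>1/3$, $\operatorname{dist}(x,\bar X)\le Cr(x)^\alpha$ whenever $r(x)$ is sufficiently small.*
3. *The NCP (1) and its linearization (18) have the same solution set.*

**Proof.** By Lemma 3.1 and Theorem 3.1, each statement says that the odd integer $k$ equals 1. **Q.E.D.**

**Remark.** For a monotone polynomial map of degree $m\ge1$ we have $k\le m$. By Theorem 3.1, the term $r(x)^{1/m}$ in Theorem 2.1 can then be replaced by $r(x)^{1/k}$. Example 2.1 shows that every odd index occurs already for $n=2$.

## 4 The Error Bound $s(x)+s(x)^{1/(m+1)}$

The global error bound $s+s^{1/2}$ was proved in [11] for the monotone LCP, and in [9, Theorem 3.1] for the strongly monotone NCP. The lemmas above give a bound of this kind for both of our classes. Condition (R) is not needed, and in the analytic case there is no restriction on the growth of $F$.

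**Theorem 4.1** *Let the NCP (1) have a solution. Suppose that $F$ is of type $m$, or that $F$ is monotone and analytic and $m$ is the index of the NCP. Then there is a $\tau>0$ such that*

$$\operatorname{dist}(x,\bar X)\le\tau\big(s(x)+s(x)^{1/(m+1)}\big)\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** Write $s=s(x)$. Since $\bar x,\bar w\ge0$, we have $\bar w\cdot x+\bar x\cdot F(x)\ge-Cs$. So (8) gives

$$\varphi(u)\le Cs,\qquad \ell(d)\le s+C\|G(u)\|. \tag{26}$$

By Lemma 2.2(a), $D\le C(\beta+s)$. It remains to bound $\beta$.

*Case 1.* Let $\|u\|\ge1$. Then $\beta\le Cs$ by Lemma 2.2(b) and (26).

*Case 2.* Let $\|u\|\le1$. If $F$ is of type $m$, Lemma 2.3 and (26) give $\beta\le Cs^{1/(m+1)}$. In the analytic case, Hoffman's lemma for (19), together with (21) and (26), gives

$$\operatorname{dist}(x,Y)\le C(\|Au\|+\|G(u)\|+s)\le C(s^{1/2}+s).$$

By (22), $\beta\le C(s+s^2)^{1/(m+1)}\le C(s^{1/(m+1)}+s)$. **Q.E.D.**

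**Remark.** In Example 2.1, the points $(t,0)$ with $t>0$ have $s=t^{m+1}$ and $D=t$. Hence the exponent $1/(m+1)$ cannot be raised for either class.

## 5 Conclusions

For solvable problems of type $m$, condition (R) decides whether the natural residual alone controls the distance to the solution set on all of $\mathbb R^n$. Adding the term $(x\cdot F(0))_+$ gives a global bound in every case. The exponents $1/m$ and $m$ are sharp for the class and do not depend on the dimension. For solvable monotone analytic problems a local bound always exists. Its exact exponent is one of $1,\frac13,\frac15,\dots$, and it equals 1 precisely when linearization creates no new solutions.

These results answer the two questions of [9] for the natural residual within these classes. We have not found explicit constants. We also do not know which assumptions would restore dimension-free exponents for maps that are monotone only on the nonnegative orthant.
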